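\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cJ{\mathcal J}
\newcommand\cR{\mathcal R}
\newcommand\cX{\mathcal X}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}
\centerline{\large Dynamical Gibbs conditioning principle}
\vspace{2mm}
\centerline{\large for reversible lattice gases with inhomogeneous product measures}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}
Let $\nu_x$, $x\in\ZZ^d$, be probabilities on $\{0,\dots,K_x\}$, with $1\le K_x\le K$ and weights bounded below, and let $\nu^z$, $z\in[0,1]$, be the exponential tilts of their product $\nu$. Particles jump between neighboring sites, with rates that have finite range, are bounded above and below on the allowed jumps, and are reversible for $\nu$. We prove that in every dimension, and from every initial configuration, the law at time $t$ in a box of radius $t^\alpha$ is within $Ct^{-\alpha}$ in total variation of a mixture of the $\nu^z$, for some $\alpha>0$. Hence these mixtures are the only stationary measures. If the initial configuration has the macroscopic density of $\nu^z$, the process converges to $\nu^z$. We assume no translation invariance or ergodicity of the medium, no gradient condition, and no log-concavity or attractiveness. The proof is a De Giorgi--Nash theory for particle systems. After conditioning on a coarse record of the trajectory, the density profile approximately solves a uniformly parabolic equation with measurable coefficients, even when its amplitude is only logarithmically larger than the equilibrium fluctuations.

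\section{Introduction}
\label{sec1}

Attach to each site $x$ of $\ZZ^d$ a probability $\nu_x$ on $\{0,\dots,K_x\}$. These may depend on $x$ in any way, provided the capacities $K_x\ge1$ are bounded and the weights are bounded below. The Gibbs conditioning principle asserts that if the number of particles in a large box is fixed, then a small part of the box is approximately distributed according to an exponential tilt $\nu^z$ of the product measure. Cator and Ferrari \cite{CF} proved such a principle for non identically distributed log-concave variables. One of their tools is a queuing system with finite waiting room, for which the conditioned measures are reversible. We run this system on the infinite lattice and ask whether the dynamics alone produces the tilts. More generally, we allow any nearest neighbor jumps with reversible, finite range and uniformly elliptic rates. Theorem~\ref{thm1} says that from any initial state the process approaches the mixtures of tilts, locally and at a polynomial rate, so that it has no other stationary measures. Theorem~\ref{thm2} identifies the limit when the initial configuration has a macroscopic density.

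For identically distributed variables the static principle is classical, see Csisz\'ar \cite{Cs} and Diaconis and Freedman \cite{DF}. Its dynamical counterpart is the old question of whether all stationary measures of a reversible dynamics are Gibbs measures. The free energy method of Holley \cite{Ho} answers it for translation invariant measures. Holley and Stroock \cite{HS} removed translation invariance in dimensions one and two. For conservative dynamics see Georgii \cite{Ge}. The method bounds the entropy production in a box of side $n$ by $n^{d-2}$, see Fritz \cite{Fr}, and for $d\ge3$ this is not enough.

Other classifications use special structure. The symmetric exclusion process is solved by duality, see Liggett \cite[Ch.~VIII]{Li}. Andjel \cite{An} used coupling for attractive zero range processes with recurrent kernels, and Andjel, Ferrari, Guiol and Landim \cite{AFGL} treated a one-dimensional model with site dependent rates. Fajfrov\'a, Gobron and Saada \cite{FGS} classify the translation invariant stationary measures of further attractive models. For the difficulties in higher dimensions see Bramson and Liggett \cite{BL}, and for background the notes of Sethuraman \cite{Se}.

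Our systems are in general of non gradient type, in the sense of Varadhan \cite{Va}. Hydrodynamic limits were proved by Kipnis, Landim and Olla \cite{KLO} for a generalized exclusion process, and by Faggionato and Martinelli \cite{FM} and Quastel \cite{Qu} for exclusion in a random field. Giunti, Gu and Mourrat \cite{GGM} and Funaki, Gu and Wang \cite{FGW} developed quantitative homogenization. These works need a homogeneous or statistically homogeneous medium, and they describe spatial averages. As far as we know, the classification in Theorem~\ref{thm1} is new for $d\ge3$ already for the symmetric $K$-exclusion process with $K=2$.

The proof has three parts. First, we prove a conditioning principle that is stable: it holds for every measure with a small Dirichlet form. Second, we condition the trajectory on a polylogarithmic number of block densities. This makes the density profile deterministic, at a negligible cost in entropy. Third, we show that the current points down the gradient of this profile, with uniform bounds. There need be no hydrodynamic equation in our setting, but each rescaled limit of the profile solves \emph{some} uniformly parabolic equation, and the theory of De Giorgi \cite{DG}, Nash \cite{Na} and Moser \cite{Mo} applies. An iteration over scales, in the manner of Avellaneda and Lin \cite{AL}, then improves the bound $n^{d-2}$ to $n^{-2}(\log n)^C$.

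We do not treat reversible measures with interaction, unbounded capacities or degenerate rates, and the exponent $\alpha$ is not explicit.

Section~\ref{sec2} contains the results. In Section~\ref{sec3} we state the main estimates and deduce Theorem~\ref{thm1}. Section~\ref{sec4} proves the static estimates and Section~\ref{sec5} studies the conditioned process. Section~\ref{sec6} gives the regularity argument and the proof of Theorem~\ref{thm2}.

\section{Dynamical Gibbs conditioning principle}
\label{sec2}

Fix integers $d,K,r_0\ge1$ and $\kappa\in(0,1)$. Distances are in the sup norm, and $B_n:=\{x\in\ZZ^d:|x|\le n\}$. A bond is a pair of sites that differ by a coordinate unit vector. For each $x$ let $1\le K_x\le K$, and let $\nu_x$ be a probability on $\{0,\dots,K_x\}$ with
\begin{align}
 \nu_x(k)\ge\kappa,\qquad 0\le k\le K_x. \label{A1}
\end{align}
Put $\nu:=\bigotimes_x\nu_x$. For $z\in[0,1]$ let $\nu^z$ be the product measure with marginals
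\[
 \nu^z_x(k)\;\propto\;\nu_x(k)\,z^k(1-z)^{K_x-k}.
\]
This is the tilt of $\nu$ by $\lambda=z/(1-z)$. The measures $\nu^0$ and $\nu^1$ sit on the empty and the full configuration.

For each bond $xy$, the configuration $\eta$ jumps to $\eta^{xy}:=\eta-\delta_x+\delta_y$ at rate $c_{xy}(\eta)$. The jump is \emph{allowed} if $\eta_x>0$ and $\eta_y<K_y$; otherwise its rate is zero. We assume that $c_{xy}$ depends only on the sites within distance $r_0$ of the bond, and that for all allowed jumps
\begin{gather}
 \kappa\le c_{xy}(\eta)\le 1/\kappa,\label{A2}\\
 \nu_x(\eta_x)\,\nu_y(\eta_y)\,c_{xy}(\eta)=\nu_x(\eta_x-1)\,\nu_y(\eta_y+1)\,c_{yx}(\eta^{xy}).\label{A3}
\end{gather}
These rates define a Feller process \cite[Ch.~I]{Li}, for which every $\nu^z$ is reversible. Write $\mu_t$ for its law at time $t$ when the initial law is $\mu$, and $\|\cdot\|_\Lambda$ for the total variation norm of the marginal on $\Lambda$.

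\begin{Theorem}[Dynamical Gibbs conditioning principle]
\label{thm1}
Assume \eqref{A1}--\eqref{A3}. There are $\alpha>0$ and $C<\infty$, depending only on $d,K,r_0,\kappa$, such that for every initial law $\mu$ and every $t\ge1$ there is a probability $\pi_t$ on $[0,1]$ with
\begin{align}
 \Bigl\|\mu_t-\int\nu^z\,\pi_t(dz)\Bigr\|_{B_{t^\alpha}}\le C\,t^{-\alpha}.\label{main}
\end{align}
In particular, every weak limit point of $\mu_t$ is a mixture of the $\nu^z$. The stationary measures are exactly these mixtures, and the extremal ones are the $\nu^z$, $0\le z\le1$.
\end{Theorem}

Let $\rho_x(z)$ denote the mean of $\nu^z_x$.

\begin{Theorem}[Convergence to the tilted measure]
\label{thm2}
Assume \eqref{A1}--\eqref{A3}. Let $z_*\in[0,1]$, and let $\eta$ be a configuration such that for every continuous $f$ on $\RR^d$ with compact support,
\begin{align}
 \lim_{R\to\infty}R^{-d}\sum_x f(x/R)\,\bigl(\eta_x-\rho_x(z_*)\bigr)=0.\label{dens}
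\end{align}
Then the law of the process started from $\eta$ converges weakly to $\nu^{z_*}$.
\end{Theorem}

Here are some examples. Put $g_x(k):=\nu_x(k-1)/\nu_x(k)$ and $g_x(0):=0$. The rates $c_{xy}=g_x(\eta_x)\one\{\eta_y<K_y\}$ give the nearest neighbor version of the queuing system of \cite{CF}. If every $\nu_x$ is uniform on $\{0,\dots,K\}$, this is the $K$-exclusion process. For $K=1$ we get all uniformly elliptic, finite range, speed change exclusion processes that are reversible for a Bernoulli measure in a bounded field.

Condition \eqref{A1} cannot simply be dropped. The partially asymmetric simple exclusion process on $\ZZ$ satisfies \eqref{A2} and \eqref{A3} with $\nu_x(1)/\nu_x(0)$ exponential in $x$. The Bernoulli measure of density $1/2$ is stationary for it, and is not a mixture of tilts of $\nu$.

\section{Dirichlet forms and tilted measures}
\label{sec3}

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,K,r_0,\kappa$. Our assumptions are invariant under the exchange of particles and holes.

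\paragraph{Distances between tilts}
Write $H$ for relative entropy and $\Hel^2(\mu,\mu'):=\sum(\sqrt\mu-\sqrt{\mu'})^2\le H(\mu|\mu')$. Put
\[
 \chi(z):=z(1-z),\quad \varphi(z):=\log\frac z{1-z},\quad\theta(z):=\arcsin\sqrt z,\quad h(z,z'):=|\theta(z)-\theta(z')|.
\]
By \eqref{A1} the variance of $\nu^z_x$ is of order $\chi(z)$. Hence $\rho_x'\asymp1$ and $\Hel(\nu_x^z,\nu_x^{z'})\lesssim h(z,z')$. Also
\begin{align}
 h^2(z,z')\asymp\frac{(z-z')^2}{z+z'}+\frac{(z-z')^2}{2-z-z'}\lesssim\min\Bigl\{|z-z'|,\frac{(z-z')^2}{\chi(z')}\Bigr\}.\label{h1}
\end{align}
Let $\psi\ge0$ be a nonzero weight with finite support, and let $\eta_x\in[0,K_x]$ be real. Define the \emph{empirical tilt} $Z_\psi(\eta)$ as the solution $z$ of $\sum\psi(x)\rho_x(z)=\sum\psi(x)\eta_x$. Write $Z_\Lambda$ if $\psi=\one_\Lambda$. By \eqref{h1}, a bi-Lipschitz bijection of $[0,1]$ changes $h$ by a bounded factor. So, with $\bar\eta_x:=K_x-\eta_x$,
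\begin{align}
 \textstyle(\sum\psi)\,h^2\bigl(Z_\psi(\eta),Z_\psi(\eta')\bigr)\asymp\bigl(\sqrt{\sum\psi\eta}-\sqrt{\sum\psi\eta'}\bigr)^2+\bigl(\sqrt{\sum\psi\bar\eta}-\sqrt{\sum\psi\bar\eta'}\bigr)^2.\label{h2}
\end{align}
The function $(\sqrt s-\sqrt{s'})^2$ is convex and subadditive. Therefore, if $\eta$ has law $\mu$,
\begin{align}
 h^2(Z_\psi(E\eta),z)\lesssim E\,h^2(Z_\psi(\eta),z),\qquad
 h^2(Z_\psi(E\eta),z)\lesssim\frac{\sum\psi(x)\Hel^2(\mu_x,\nu^z_x)}{\sum\psi(x)}.\label{h3}
\end{align}

\paragraph{Dirichlet forms}
Let $\Lambda$ be finite and $F:=(d\mu_\Lambda/d\nu_\Lambda)^{1/2}$. For a configuration $\zeta$ on $\Lambda$ with $\zeta_x<K_x$ put
\[
 w_x(\zeta):=g_x(\zeta_x+1)\,\mu_\Lambda(\zeta+\delta_x)=\nu_\Lambda(\zeta)\,F(\zeta+\delta_x)^2 .
\]
For any $x,y\in\Lambda$ define
\[
 D^\Lambda_{xy}(\mu):=\sum_{\zeta:\,\zeta_x<K_x,\,\zeta_y<K_y}\Bigl(\sqrt{w_x(\zeta)}-\sqrt{w_y(\zeta)}\Bigr)^2,\qquad
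 D_\Lambda(\mu):=\sum_{\text{bonds }xy\subset\Lambda}D^\Lambda_{xy}(\mu).
\]
The form $D^\Lambda_{xy}$ is bounded, convex in $\mu$ and increasing in $\Lambda$. Its expectation is unchanged if we condition on a function of $\eta_\Lambda$ that is preserved by jumps between $x$ and $y$.

The next proposition is the main estimate of the paper.

\begin{Proposition}[Dissipation]
\label{diss}
There is $\beta\in(0,1/2)$, depending only on $d,K,r_0,\kappa$, such that for every initial law, every $t\ge2$ and $n=t^\beta$,
\[
 \int_{t-n^2}^tD_{B_n}(\mu_s)\,ds\le C(\log t)^C.
\]
\end{Proposition}

It is proved in Section~\ref{sec6}. The two static results below are proved in Section~\ref{sec4}.

\begin{Lemma}[Moving a particle]
\label{move}
If $x_0,\dots,x_n$ is a self-avoiding path in $\Lambda$, then $D^\Lambda_{x_0x_n}\lesssim n\sum_jD^\Lambda_{x_{j-1}x_j}$.
\end{Lemma}

Put $\bar D_x:=|\Lambda|^{-1}\sum_yD^\Lambda_{xy}$ and $\bar D:=|\Lambda|^{-1}\sum_x\bar D_x$. Let $\Lambda$ be a rectangle with sides between $\ell$ and $2\ell$, and join each pair of sites by changing one coordinate at a time. Each bond is used by $O(\ell|\Lambda|)$ pairs, so Lemma~\ref{move} gives
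\begin{align}
 |\Lambda|\,\bar D\lesssim\ell^2D_\Lambda.\label{paths}
\end{align}

\begin{Proposition}[Stable conditioning principle]
\label{gcp}
Let $\Lambda$ be any finite set. Suppose that the number of particles in $\Lambda$ is constant under $\mu$, and let $z$ be the value of $Z_\Lambda$. Then
\[
 \Hel^2(\mu_x,\nu^z_x)\lesssim\bar D_x+\bar D+|\Lambda|^{-1},\qquad x\in\Lambda.
\]
\end{Proposition}

The process \emph{closed} in a box is obtained by fixing a configuration outside it and keeping only the jumps inside it.

\begin{proof}[Proof of Theorem \ref{thm1}]
We may take $t$ large. Let $n=t^\beta$ and $\Pi:=C(\log t)^C$. The rates are bounded and have finite range. So there is $c_1>0$ such that the process and the process closed in $B_n$, started alike in $B_n$, can be coupled to agree on $B_{n/2}$ for a time $2c_1n$, except with probability $Ce^{-cn}$. By Proposition~\ref{diss} there are $s_0\in[t-2c_1n,t-c_1n]$ and $s\in[t-\sqrt n,t]$ with
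\[
 D_{B_n}(\mu_{s_0})\lesssim\Pi/n,\qquad D_{B_n}(\mu_s)\le\Pi/\sqrt n\le n^{-1/3}.
\]
Let $T_u$ be the semigroup of the closed process and $f$ the density of $\mu_{s_0}$ on $B_n$. Since $\sqrt{T_uf}\ge T_u\sqrt f$, reversibility gives
\[
 \Hel^2(T_uf\,\nu,f\nu)\le2\bigl\langle\sqrt f,(1-T_u)\sqrt f\bigr\rangle_\nu\lesssim u\,D_{B_n}(\mu_{s_0}).
\]
Take $u=t-s$ and apply $T_{s-s_0}$, which contracts total variation. We get $\|\mu_t-\mu_s\|_{B_{n/2}}\lesssim n^{-1/6}$.

Now put $l=n^{1/6}$, $m=l^{1/(8d)}$ and $\Lambda=B_l$. By Lemma~\ref{move}, $D^\Lambda_{xy}(\mu_s)\lesssim1/l$ for all $x,y\in\Lambda$. Condition $\mu_s$ on $Z_\Lambda=z$, and reveal the sites of $B_m$ one at a time. At each step the unrevealed part $U$ of $\Lambda$ contains a known number of particles, and $h^2(Z_U,z)\lesssim|Z_U-z|\lesssim m/l$. By Proposition~\ref{gcp}, the expected squared Hellinger distance between the conditional law of the next site $x$ and $\nu^z_x$ is $O(m/l)$. Coupling site by site, we find that on $B_m$ the measure $\mu_s$ is within $Cm^d(m/l)^{1/2}\lesssim l^{-1/4}$ of a mixture of the $\nu^z$. This proves \eqref{main}.

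The mixtures form a weakly compact set of stationary measures. By \eqref{main} this set contains all limit points of $\mu_t$, and hence all stationary measures. Since $Z_{B_n}\to z$ in probability under $\nu^z$, a mixture determines its mixing measure. So the extreme points are the $\nu^z$.
\end{proof}

\section{Static estimates}
\label{sec4}

\subsection{Moving a particle}

For $K=1$, Lemma~\ref{move} is the moving particle lemma of Quastel and Yau, see \cite{Qu}. In general, the usual proof by successive exchanges fails, because it changes the weight of a configuration by an exponential factor. We make the exchanges along a random set of identically distributed sites.

\begin{proof}[Proof of Lemma \ref{move}]
Call the sites of the path $0,\dots,n$ and fix $F$. For a product measure $\tilde\nu$ with weights bounded below, let $\cE(x,y)$ be the $\tilde\nu$-integral of $(F(\eta^{xy})-F(\eta))^2$ over the allowed jumps. For $\tilde\nu=\nu$ this is comparable to $D^\Lambda_{xy}$.

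We first claim that for distinct sites $y_0,\dots,y_k$,
\begin{align}
 \cE(y_0,y_k)\lesssim k^3\sum_j\cE(y_{j-1},y_j).\label{crude}
\end{align}
Let $i_0=0$, and let $i_1<i_2<\dots$ be the positive indices of the sites that are not full in $\eta$; the last one is $k$. For $l=0,1,\dots$ perform the jumps $y_{j-1}\to y_j$ in the order $j=i_{l+1},i_{l+1}-1,\dots,i_l+1$. These $k$ jumps are allowed, and they lead to $\eta^{y_0y_k}$. Each intermediate configuration differs from $\eta$ in at most four sites, and together with $j,i_l,i_{l+1}$ it determines $\eta$. The Cauchy--Schwarz inequality gives \eqref{crude}.

Suppose now that some sites are \emph{marked}, and that $\tilde\nu_x$ is uniform at the marked sites. Let $G_j$ be the length of the largest interval of the path that contains $j-1,j$ and has no marked site in its interior. Put $W(a,b):=\sum_{a<j\le b}G_j^2\,\cE(j-1,j)$. We show by induction on $k$ that
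\begin{align}
 \cE(a,b)\le C_k\,(b-a)\,W(a,b)\label{ind}
\end{align}
if the marked sites strictly between $a$ and $b$ have at most $k$ different capacities. For $k=0$ this is \eqref{crude}. For the induction step, let $y_1<\dots<y_s$ be all the marked sites between $a$ and $b$ with one of these capacities. Exchanging the contents of $y_i$ and $y_{i+1}$ preserves $\tilde\nu$. It takes at most $K$ jumps, so it changes $F$ by $O(\cE(y_i,y_{i+1})^{1/2})$ in $L^2(\tilde\nu)$. If $s\ge2$, carry the content of $y_1$ to $y_{s-1}$ by exchanges, move one particle to $y_s$, and undo the exchanges. With the induction hypothesis and Cauchy--Schwarz this gives
\[
 \cE(y_1,y_s)^{1/2}\lesssim\sum_i\cE(y_i,y_{i+1})^{1/2}\le\bigl(C_{k-1}(b-a)W(a,b)\bigr)^{1/2}.
\]
The induction hypothesis also bounds $\cE(a,y_1)$ and $\cE(y_s,b)$. Now \eqref{ind} follows from \eqref{crude}, applied to the three or four sites $a,y_1,y_s,b$.

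Finally, write $\nu_x$ as $\kappa$ times the uniform law plus $1-\kappa$ times a law with weights at least $\kappa/2$. Mark $x$ if the first component is chosen. Given the marks, \eqref{ind} applies with $k=K$. Given $\eta$, the sites are marked independently, each with probability at least $\kappa/(K+1)$, so $E(G_j^2\,|\,\eta)\lesssim1$. Averaging \eqref{ind} over the marks proves the lemma.
\end{proof}

\subsection{Measures with a fixed number of particles}

\begin{proof}[Proof of Proposition \ref{gcp}]
Let $n=|\Lambda|$ and let $N$ be the number of particles. By symmetry assume $N\le\frac12\sum K_x$, so that $z\le1-c$. We may assume $N\ge1$. The number $V(\eta)$ of sites that are not full is at least $n/(2K)$. Put
\[
 \Phi(\eta):=\frac1{V(\eta)}\sum_yg_y(\eta_y)\asymp\frac Nn.
\]
Fix $x$ and $k<K_x$, and sum over all $\zeta$ with $\zeta_x=k$ and all $y$ with $\zeta_y<K_y$. We have
\[
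 \sum\frac{w_x(\zeta)}{V(\zeta)}=g_x(k+1)\,\mu_x(k+1),\qquad\sum\frac{w_y(\zeta)}{V(\zeta)}=E_\mu\bigl(\Phi\,\one\{\eta_x=k\}\bigr)+O(1/n).
\]
The square roots of these two sums differ by $O(\bar D_x^{1/2})$. Hence, for $0\le\lambda'\le C$,
\[
 \Bigl(\sqrt{g_x(k+1)\mu_x(k+1)}-\sqrt{\lambda'\mu_x(k)}\Bigr)^2\lesssim\bar D_x+\frac1n+E_\mu\bigl(\sqrt\Phi-\sqrt{\lambda'}\bigr)^2 .
\]
Let $z'=\lambda'/(1+\lambda')$. By induction on $k$, the unit vector $\sqrt{\mu_x}$ is correspondingly close to a nonnegative multiple of the unit vector $(\nu_x^{z'})^{1/2}$. Therefore
\begin{align}
 \Hel^2(\mu_x,\nu_x^{z'})\lesssim\bar D_x+\frac1n+E_\mu\bigl(\sqrt\Phi-\sqrt{\lambda'}\bigr)^2.\label{one}
\end{align}

It remains to bound the last term when $z'=z$. Take a Lipschitz function $\omega\ge0$, vanishing outside $(-1,1)$, with $\sum_{i\in\ZZ}\omega(\cdot-i)^2=1$. The functions $F_i:=F\,\omega(\sqrt{n\Phi}-i)$, $i\ge0$, define a decomposition $\mu=\sum p_i\mu^i$, where $p_i\mu^i=F_i^2\nu$. A jump changes $\sqrt{n\Phi}$ by $O(N^{-1/2})$, and each configuration allows at most $Nn$ jumps. So
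\[
 \sum_ip_i\,\bar D(\mu^i)\lesssim\bar D+1/n.
\]
Apply \eqref{one} to $\mu^i$ with $\lambda'=i^2/n$, for which the last term is at most $1/n$. Average over $x$ and use \eqref{h3}. Since $\mu^i$ has $N$ particles, we get $(i/\sqrt n-\sqrt\lambda)^2\lesssim\bar D(\mu^i)+1/n$, where $\lambda=z/(1-z)$. Thus $E_\mu(\sqrt\Phi-\sqrt\lambda)^2\lesssim\bar D+1/n$, and \eqref{one} with $\lambda'=\lambda$ ends the proof.
\end{proof}

We shall also need a weak logarithmic Sobolev inequality. Its proof uses the martingale decomposition of Lu and Yau \cite{LY}.

\begin{Lemma}
\label{lsi}
Let $b$ be a cube of side $\ell\ge2$. For every $\mu$ and every $z\in(0,1)$,
\[
 H(\mu_b|\nu^z_b)\lesssim\log\frac1{\chi(z)}\,\Bigl(\ell^2D_b(\mu)+\log\ell+\ell^dE_\mu h^2(Z_b,z)\Bigr).
\]
\end{Lemma}

\begin{proof}
By convexity of $H$ we may assume that $Z_b$ is a constant $z_0$. Reveal the sites in a uniformly random order. Consider the step at which the unrevealed set $U$ has $m$ sites. The expectation of $\bar D$, for the conditional law on $U$, is at most $\bar D(\mu_b)$. The numbers $\eta_x-\rho_x(z_0)$, $x\in b$, have mean zero and mean square $O(\chi(z_0))$. Their sum over $U$ is a sample without replacement, so $E(Z_U-z_0)^2\lesssim\chi(z_0)/m$. By \eqref{h1}, $Eh^2(Z_U,z_0)\lesssim1/m$. By Proposition~\ref{gcp}, the conditional law of the next site $x$ has expected squared Hellinger distance
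\[
 O\bigl(\bar D(\mu_b)+1/m+h^2(z_0,z)\bigr)
\]
from $\nu^z_x$. Since $\nu^z_x\gtrsim\chi(z)^K$ and $s\log s-s+1\lesssim(\sqrt s-1)^2(1+\log_+s)$, its relative entropy is larger by a factor $O(\log(1/\chi(z)))$ at most. Sum over $m$, using the chain rule for entropy and \eqref{paths}.
\end{proof}

\section{Conditioned process}
\label{sec5}

From now on $R$ is a large power of two. The process runs during $[-R^2,0]$ from an arbitrary law, and is closed in a finite cube containing $B_{2R}$. All boxes are intersected with this cube, and no constant depends on it.

\subsection{Conditioning on the block densities}

Put $L:=\lceil\log R\rceil^2$ and $S:=L^{d+5}$. For a cube $\Delta$ of side $l$ let
\[
 \psi_\Delta(x):=\bigl(\mathrm{dist}(x,\Delta^c)/l\bigr)^{d+2},\qquad Z[\Delta]:=Z_{\psi_\Delta}.
\]
Then $\sum\psi_\Delta\asymp l^d$, and for every bond $xy$,
\begin{align}
 |\psi_\Delta(x)-\psi_\Delta(y)|^2\lesssim l^{-2}\bigl(\psi_\Delta(x)+l^{-d-2}\bigr).\label{bump}
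\end{align}
A \emph{scale} is a power of two $n$ with $\exp(\sqrt{\log R})\le n\le R$. Given $n$, put $\ell:=\lfloor n/L\rfloor$ and $\tau:=\ell^2/L$. Tile $\ZZ^d$ by cubes of side $\ell$, and call \emph{blocks} those that meet $B_{3n/4}$. The \emph{grid times} are $t_i:=-n^2+i\tau\le0$, $i\ge0$.

Record $Z[b](\eta_{t_i})$ for all scales, blocks and grid times. For Theorem~\ref{thm2} we allow up to $L$ further records $Z[\Delta](\eta_t)$ with $\Delta\subset B_R$. Each record takes at most $R^C$ values, so there are at most $\exp(CL^{d+4})$ outcomes $A$. Call $A$ \emph{typical} if $P(A)\ge e^{-S}$. The other outcomes have total probability at most $e^{-S/2}$.

Fix a typical $A$. Let $q_t$ be the law of $\eta_t$ given $A$, and let $E$ denote expectation given $A$.

\paragraph{The cost}
Between recording times, $q_t=F_tG_t/P(A)$. Here $F_t(\eta)$ is the probability of the past records together with $\eta_t=\eta$, and $G_t(\eta)$ is the probability of the future records given $\eta_t=\eta$. By the forward and backward equations, $q_t$ evolves with fluxes
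\[
 j_t(\eta,\eta^{xy})=q_t(\eta)\,c_{xy}(\eta)\,G_t(\eta^{xy})/G_t(\eta).
\]
It is continuous at the recording times. Between them its support is closed under jumps, and we ignore the configurations outside it. Let $\Psi(j|a):=j\log(j/a)-j+a\ge(\sqrt j-\sqrt a)^2$. Let $I_{xy}(t)$ be the sum of $\Psi(j_t|q_tc)$ over all jumps across the bond $xy$, and let $I:=\sum I_{xy}$. Differentiation gives $\frac d{dt}E\log G_t(\eta_t)=I(t)$. The function $E\log G_t(\eta_t)$ is continuous and nonpositive, and by Jensen's inequality it is at least $\log P(A)$. Hence
\begin{align}
 \int_{-R^2}^0I(t)\,dt\le\log\frac1{P(A)}\le S.\label{cost}
\end{align}

\paragraph{Pairs of transitions}
Let $\Lambda$ be a set of sites. The jumps across a bond $xy$ that meets $\Lambda$ induce transitions of $\eta_\Lambda$, which come in opposite pairs. For each pair let $a_\pm$ and $j_\pm$ be the sums of $q_tc$ and of $j_t$ over the jumps that induce its two transitions. By subadditivity and \eqref{A3}, the sums over the pairs of one bond satisfy
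\begin{align}
 \sum\bigl(\Psi(j_+|a_+)+\Psi(j_-|a_-)\bigr)\le I_{xy},\qquad\sum(\sqrt{a_+}-\sqrt{a_-})^2\lesssim D^{\Lambda'}_{xy}(q_t),\label{pairs}
\end{align}
whenever $\Lambda'$ contains $\Lambda$ and the sites within distance $r_0$ of the bond. For a function $\Phi$ of $\eta_\Lambda$, the derivative of $E\Phi(\eta_t)$ is the sum over all pairs of $(j_+-j_-)\xi$, where $\xi$ is the increment of $\Phi$. For $M>0$ put $X(\xi):=M(e^{\xi/M}-1)$. Young's inequality gives
\begin{align}
 (j_+-j_-)\,\xi\le M\bigl(\Psi(j_+|a_+)+\Psi(j_-|a_-)\bigr)+a_+X(\xi)+a_-X(-\xi).\label{Y1}
\end{align}
Moreover, with $\xi^\pm$ the positive and negative parts of $\xi$,
\begin{align}
 a_+X(\xi)+a_-X(-\xi)\le M(\sqrt{a_+}-\sqrt{a_-})^2+\frac2M\bigl(a_+X(\xi^+)^2+a_-X(\xi^-)^2\bigr).\label{Y2}
\end{align}
Indeed, if $s=e^{\xi/M}-1\ge0$, then $a_+s-a_-s/(1+s)\le s(a_+-a_-)^++a_+s^2$, and $(a_+-a_-)^+\le2\sqrt{a_+}\,|\sqrt{a_+}-\sqrt{a_-}|$.

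Let $J_{xy}(t)$ be the mean net current from $x$ to $y$, and define $\tilde z_x(t)$ by $\rho_x(\tilde z_x)=E\eta_x(t)$. The sum of $q_tc_{xy}$ is $O(\tilde z_x)$ and that of $q_tc_{yx}$ is $O(1-\tilde z_x)$. So \eqref{pairs} gives
\begin{align}
 \frac d{dt}\rho_x(\tilde z_x)=-\sum_yJ_{xy},\qquad|J_{xy}|\lesssim\sqrt{\chi(\tilde z_x)\,e_{xy}}+e_{xy},\qquad e_{xy}:=I_{xy}+D_{xy}^{\Lambda'}(q_t),\label{cur}
\end{align}
where $\Lambda'$ is the $r_0$-neighborhood of the bond.

\subsection{The profile}

Fix a scale $n$. For a block $b$ and $t\in[t_i,t_{i+1})$, let $z_b(t)$ be the point of $[n^{-d},1-n^{-d}]$ nearest to the recorded value $Z[b](\eta_{t_i})$. Put $z_x:=z_b$ for $x\in b$. Let $\hat H(t)$ be the entropy of $q_t$ relative to $\bigotimes\nu_x^{z_x(t)}$ on the union of the blocks. Define
\[
 \cD(n):=\int_{-n^2}^0D_{B_n}(q_t)\,dt,
\]
and let $\cE$ be any number with $\cE\ge\cD(n)+L^{2d+5}$.

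\begin{Lemma}[Local equilibrium]
\label{prof}
There are functions $f_b\ge0$ with $\int_{-n^2}^0\sum_bf_b\,dt\lesssim\cE/L$ such that, for adjacent blocks,
\begin{align}
 \ell^{d-2}h^2(z_b,z_{b'})\lesssim D_{b\cup b'}(q_t)+f_b+f_{b'}.\label{grad}
\end{align}
Moreover,
\begin{align}
 \int_{-n^2}^0\hat H(t)\,dt\lesssim\ell^2\,\cE\log R.\label{hid}
\end{align}
\end{Lemma}

\begin{proof}
Put $f_b(t):=\ell^{-2}+\ell^{d-2}Eh^2(Z[b](\eta_t),z_b(t))$. Let $Y:=1+\sum\psi_b\eta$, let $Y_0$ be its recorded value at time $t_i$, and let $\Phi:=\Psi(Y|Y_0)$. A jump changes $\Phi$ by at most $1$. By \eqref{bump}, the sum of the squared increments of $\Phi$ over the allowed jumps is at most
\[
 C\ell^{-2}\,Y\bigl(\log^2(Y/Y_0)+Y^{-2}\bigr)\lesssim\ell^{-2}(\Phi+1)\log\ell.
\]
Use \eqref{pairs}--\eqref{Y2} with $M=1$. Since $\Phi=0$ at time $t_i$ and $\tau\log\ell\le\ell^2$, Gronwall's lemma gives
\[
 E\Phi(\eta_t)\lesssim1+\int_{t_i}^{t}\Bigl(I+\sum_{xy\text{ meeting }b}D^{B_n}_{xy}\Bigr)ds,\qquad t_i\le t<t_{i+1}.
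\]
The same holds for holes. By \eqref{h2}, the right side also bounds $\ell^2f_b(t)$. Summing and using \eqref{cost}, we get $\int\sum f_b\lesssim L^{d+2}+(\cD(n)+L^dS)/L\lesssim\cE/L$.

Let $\Lambda$ be $b$ or $b\cup b'$, and condition on the number of particles in $\Lambda$. Proposition~\ref{gcp}, \eqref{paths} and the second inequality of \eqref{h3} compare $Z_\Lambda$ with the value of $Z[b]$ at the conditional mean of $\eta$. The first inequality of \eqref{h3} compares this value with $z_b$. The result is
\[
 \ell^{d-2}Eh^2(Z_\Lambda,z_b)\lesssim D_\Lambda(q_t)+f_b.
\]
With $\Lambda=b\cup b'$ this gives \eqref{grad}. Next, $\hat H$ is at most the sum over $b$ of the conditional relative entropy of $b$ given the other blocks. By Lemma~\ref{lsi} and the case $\Lambda=b$,
\[
 \hat H\lesssim\log R\,\Bigl(\ell^2D_{B_n}(q_t)+L^d\log R+\ell^2\sum_bf_b\Bigr),
\]
and \eqref{hid} follows.
\end{proof}

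\subsection{Local entropy balance}

We now localize Yau's relative entropy computation \cite{Ya}. The treatment of the boundary is an entropy version of the $L^2$ cutoff estimates in \cite{JLQY,GGM}. Put $\gamma:=1/(d+1)$ and
\[
 \cJ(z,z'):=h^2(z,z')\Bigl(1+\frac{h^2(z,z')}{\chi(z')}\Bigr)^\gamma.
\]
We have
\begin{align}
 H(\nu_x^z|\nu_x^{z'})+\chi(z)\,(\varphi(z)-\varphi(z'))^2\lesssim\cJ(z,z').\label{J}
\end{align}
To see this, assume $z'\le1/2$. If $z\le3z'/2$, the left side is $O(h^2)$. Otherwise $h^2\asymp z$, and the left side is $O(z+z\log^2(z/z'))$.

In the next lemma the boxes $B_j$ have any common center, and $m\ge r_0+2$. Take a \emph{reference profile} $z'_x$, constant in time, with $\varphi(z'_x)=\varphi_0+p\cdot x$ and $|p|\le1$. Take also any profile $z_x\in(0,1)$, which may depend on time. Let $H_j$ and $\hat H_j$ be the entropies of $q_t$ on $B_j$ relative to $\bigotimes\nu_x^{z'_x}$ and $\bigotimes\nu_x^{z_x}$. Put
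\begin{gather*}
 \Gamma:=1+\max_{B_{2m}}|\varphi(z_x)|+\max_{B_{2m}}|\varphi(z'_x)|,\qquad\bar H:=\frac1m\sum_{j=m}^{2m-1}H_j,\\
 \cR:=\sum_{x\in B_{2m}}\bigl(\cJ(z_x,z'_x)+\chi(z'_x)|p|^2\bigr)+\Gamma^2\hat H_{2m}.
\end{gather*}
Let $W_{xy}$ be the fraction of the $j\in[m,2m)$ for which $B_j$ contains the bond $xy$.

\begin{Lemma}[Entropy balance]
\label{bal}
We have $\bar H\lesssim\cR$. If $4\Gamma/m\le\delta\le1$, then
\[
 \frac{d\bar H}{dt}+c\,D_{B_m}(q_t)\le-\sum_{\text{\rm bonds}}W_{xy}\,J_{xy}\;p\cdot(y-x)+C\Bigl(\delta D_{B_{3m}}(q_t)+I+\frac{\cR}{\delta m^2}\Bigr).
\]
\end{Lemma}

\begin{proof}
The difference $H_{2m}-\hat H_{2m}$ is the sum over $x$ of
\[
 H(\nu_x^{z_x}|\nu_x^{z'_x})+(\varphi(z_x)-\varphi(z'_x))\,(\rho_x(\tilde z_x)-\rho_x(z_x)).
\]
With $h_x:=h(\tilde z_x,z_x)$ we have $|\tilde z_x-z_x|\lesssim h_x\sqrt{\chi(z_x)}+h_x^2$, and $\sum h_x^2\lesssim\hat H_{2m}$ by \eqref{h3}. So \eqref{J} gives $\bar H\le H_{2m}\lesssim\cR$.

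Let $\Lambda=B_j$, write $q$ for the marginal of $q_t$ on $\Lambda$, and put $D_{xy}:=D^{B_{3m}}_{xy}(q_t)$. Then $dH_j/dt$ is the sum of $(j_+-j_-)\xi$, where $\xi$ is the increment of the logarithm of the density of $q$. There are three kinds of bonds.

\emph{Bonds whose $r_0$-neighborhood lies in $\Lambda$.} For the transition $\zeta+\delta_x\to\zeta+\delta_y$ we have $\xi=\log(w_y/w_x)-p\cdot(y-x)$. The second part gives the term with $J_{xy}$. By \eqref{A2} and \eqref{A3}, $a_+=sw_x$ and $a_-=sw_y$ with a common factor $s\asymp1$. So \eqref{Y1}, with $M=2$, bounds the contribution of the first part by $2I_{xy}-cD^\Lambda_{xy}$.

\emph{Other bonds in $\Lambda$.} The term with $J_{xy}$ is the same. We still have $a_+\lesssim w_x$ and $a_-\lesssim w_y$, so \eqref{pairs}--\eqref{Y2} with $M=2$ bound the rest by $2I_{xy}+CD_{xy}$. Each bond is of this kind for $O(1)$ values of $j$.

\emph{Bonds with $x\in\Lambda$, $y\notin\Lambda$.} We use \eqref{pairs}--\eqref{Y2} with $M=\delta m$. Let $\lambda:=e^{\varphi(z_y)}$. For the transition $\zeta\to\zeta+\delta_x$,
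\[
 \xi=\hat\xi+\xi_0,\qquad\hat\xi:=\log\frac{w_x(\zeta)}{\lambda q(\zeta)},\qquad\xi_0:=\varphi(z_y)-\varphi(z'_x).
\]
Let $q(\zeta,k)$ be the law of $(\eta_\Lambda,\eta_y)$, and put
\[
 e(\zeta):=\sum_k\Bigl(\sqrt{q(\zeta,k)}-\sqrt{q(\zeta)\nu_y^{z_y}(k)}\Bigr)^2,\qquad E_y:=\sum_\zeta e(\zeta).
\]
We claim that
\begin{align}
 \sum_\zeta\bigl(a_+X(\xi^+)^2+a_-X(\xi^-)^2\bigr)\lesssim\chi(z_y)\,\xi_0^2+\Gamma^2(D_{xy}+E_y).\label{bd}
\end{align}
By particle--hole symmetry assume $\lambda\le1$. Then
\[
 a_-\lesssim w_x(\zeta),\qquad a_+\lesssim\min\{q(\zeta),\,\lambda q(\zeta)+e(\zeta)\}.
\]
In particular $\sum(a_++a_-)\lesssim\chi(z_y)+E_y+D_{xy}$, by \eqref{pairs}. Since $X(\xi^\pm)\le2X(\hat\xi^\pm)+2|\xi_0|$ and $|\xi_0|\le\Gamma$, it suffices to prove \eqref{bd} with $\hat\xi$ in place of $\xi$. Put $s(\zeta):=(\sqrt{w_x(\zeta)}-\sqrt{\lambda q(\zeta)})^2$. Keep in $D_{xy}^{\Lambda\cup\{y\}}$ only the terms that compare $q(\zeta+\delta_x,0)$ with $q(\zeta,1)$. As $g_y(1)\nu_y^{z_y}(1)=\lambda\nu^{z_y}_y(0)$ and $\nu_y^{z_y}(0)\gtrsim1$, we get
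\[
 \sum_\zeta s(\zeta)\lesssim D_{xy}+E_y.
\]
If $\hat\xi\le0$, then $a_-X(\hat\xi^-)^2\lesssim w_x(e^{-\hat\xi/2}-1)^2=s(\zeta)$. If $0<\hat\xi\le2\Gamma$, then $X(\hat\xi)\le2\hat\xi$ and $a_+X(\hat\xi)^2\lesssim s(\zeta)+\Gamma^2e(\zeta)$. If $\hat\xi>2\Gamma$, then $1/\lambda\le e^{\hat\xi/2}$ and $a_+X(\hat\xi)^2\lesssim qe^{\hat\xi/2}\le\lambda qe^{\hat\xi}\lesssim s(\zeta)$. This proves \eqref{bd}.

Thus such a bond contributes at most $CM(I_{xy}+D_{xy})+CM^{-1}(\chi(z_y)\xi_0^2+\Gamma^2E_y)$. By \eqref{J}, $\chi(z_y)\xi_0^2\lesssim\cJ(z_y,z'_y)+\chi(z'_y)|p|^2$. The number $E_y$ is at most the conditional relative entropy of $\eta_y$ given $\eta_\Lambda$. By superadditivity, the $E_y$ of one boundary add up to at most $\hat H_{j+1}-\hat H_j$. Each bond is of this third kind for at most one $j$. Averaging over $j$ proves the lemma.
\end{proof}

As a first consequence we recover the classical bound
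\begin{align}
 \cD(n)\lesssim n^d\qquad\text{for every scale }n.\label{top}
\end{align}
Take $z_x=z'_x=1/2$, so that $\cR\lesssim m^d$, and let $Y(m):=\int_{-n^2}^0D_{B_m}(q_t)dt$. For $m\ge n$, Lemma~\ref{bal} and \eqref{cost} give $Y(m)\le C\delta Y(3m)+C\delta^{-1}m^d$. Choose $\delta$ with $C\delta3^d\le1/2$ and iterate, noting that $Y$ is bounded in finite volume.

\section{Decay of the dissipation}
\label{sec6}

The purpose of this section is the following improvement of \eqref{top}.

\begin{Proposition}
\label{decay}
There are $\alpha_1>0$, $R_0$ and a negative power of two $\vartheta$, depending only on $d,K,r_0,\kappa$, such that for $R\ge R_0$, every typical $A$ and every scale $n$,
\[
 \cD(\vartheta n)\le\vartheta^{d+\alpha_1}\bigl(\cD(n)+L^{2d+5}\bigr).
\]
\end{Proposition}

We argue by compactness. Take any sequence, indexed by $k$, of models, initial laws, typical outcomes and scales, with $R\to\infty$. Take numbers $\cE$ with $\cD(n)+L^{2d+5}\le\cE\lesssim n^d$, which is possible by \eqref{top}, and put $\eps^2:=\cE/n^d$. We pass to subsequences freely and often omit the index.

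\subsection{The limit profile}

\paragraph{Compactness}
For a cube $\Delta\subset B_{3n/4}$ of side about $\omega n$, with $\omega$ fixed, put $z_\Delta(t):=Z[\Delta](E\eta_t)$. We claim that
\begin{align}
 h(z_\Delta(t),z_\Delta(s))\le C_\omega\,\eps\,\bigl(|t-s|^{1/2}/n+o(1)\bigr),\qquad s,t\in[-n^2,0].\label{time}
\end{align}
Let $Y:=n^{-d}\sum\psi_\Delta E\eta_t+n^{-d}+\eps^2/n$; the last two terms are $o(\eps^2)$. Let $e(t):=n^{-d}\sum e_{xy}$, summed over the bonds meeting $\Delta$, so that $\int_{-n^2}^0e\,dt\lesssim\eps^2$. By \eqref{bump} and \eqref{cur}, $|Y'|\le C_\omega(\sqrt{Ye}+e)/n$. Dividing by $\sqrt Y$ and integrating bounds the increment of $\sqrt Y$ by the right side of \eqref{time}. The same holds for holes, and \eqref{h2} gives the claim.

Let $\mathcal G(\Delta)$ be the time integral of the sum of $\ell^{d-2}h^2(z_b,z_{b'})$ over adjacent blocks meeting $\Delta$. By \eqref{grad}, the sum of $\mathcal G(\Delta)$ over disjoint cubes is $O(\cE)$. The discrete Poincar\'e inequality, \eqref{h3} and \eqref{hid} give
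\begin{align}
 \int_{-n^2}^0\sum_{x\in\Delta}h^2(z_x,z_\Delta)\,dt\lesssim\omega^2n^2\,\mathcal G(\Delta)+o(n^2\cE).\label{poin}
\end{align}
Choose $\bar z$ with $h(\bar z,z_{B_{3n/4}}(0))\lesssim\eps$ and $\sigma^2:=\chi(\bar z)\gtrsim\eps^2$. By symmetry assume $\bar z\le1/2$. Applying \eqref{time} and \eqref{poin} to $\Delta$ and to $B_{3n/4}$, we get
\begin{align}
 \sup_th(z_\Delta(t),\bar z)\le C_\omega\,\eps.\label{sup}
\end{align}

Now rescale space by $n$ and time by $n^2$. On $O:=[-1,0]\times[-\frac12,\frac12]^d$ define
\[
 v_k(t,y):=\frac{\theta(z_{\lfloor ny\rfloor}(n^2t))-\theta(\bar z)}\eps,
\]
and define $\tilde v_k$ in the same way from $\tilde z$. By \eqref{hid}, $v_k-\tilde v_k\to0$ in $L^2(O)$. Divide space into cubes of side $\omega$. By \eqref{poin}, $v_k$ is within $O(\omega)+o(1)$ in $L^2$ of the step function built from the $z_\Delta$. For fixed $\omega$ these step functions are precompact, by \eqref{time} and \eqref{sup}. So we may assume that $v_k\to v$ in $L^2(O)$, with $\|v\|_2\lesssim1$.

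Put $\mathsf q:=2/(1-\gamma)=2+2/d$. By \eqref{grad} and the discrete Sobolev inequality, $v_k$ is bounded in $L^2_tL^{\mathsf q'}_y$ for some $\mathsf q'>\mathsf q$. Hence
\begin{align}
 v_k\to v\quad\text{in }L^2_tL_y^{\mathsf q}.\label{conv}
\end{align}
Let $a_k:=\eps/\sigma\lesssim1$. By \eqref{sup}, the mean density in $B_{2n/3}$ is $O(\sigma^2)$ at all times. Since $z_b$ is at most a constant times $n^{-d}$ plus the mean density in $b$ at a grid time, and $h^2(z,\bar z)\lesssim z+\bar z$,
\begin{align}
 \sup_t\,a_k^2\int v_k(t,y)^2\,dy\lesssim1.\label{mass}
\end{align}

\paragraph{The continuity equation}
Define $U_k$ by
\[
 \frac{z-\bar z}{\eps\sigma}=U_k\Bigl(\frac{\theta(z)-\theta(\bar z)}\eps\Bigr),\qquad0\le z\le1,
\]
and extend it by constants. Then $U_k'=2\sqrt{\chi(z)}/\sigma$, $U_k'(0)=2$ and $|U_k''|\le2a_k$. We may assume that $a_k\to a$, that $\eps$ converges, and that $U_k\to U$ in $C^1_{\rm loc}$. Put $u:=U(v)$. As a function of $u$, the quantity $U'^2$ is concave and at most $C(1+|u|)$. There are three cases.
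\begin{itemize}
\item[(i)] $a=0$. Then $u=2v$.
\item[(ii)] $\lim\eps>0$. Then $u$ and $v$ are bounded.
\item[(iii)] $\eps\to0$ and $a>0$. Then $\bar z\to0$ and $U'(v)^2/4=1+au=(1+av)^2$.
\end{itemize}
Extend $\rho_x$ affinely outside $[0,1]$, as a $C^1$ function. The functions
\[
 \varrho_k(y,s):=\frac{\rho_{\lfloor ny\rfloor}(\bar z+\eps\sigma s)-\rho_{\lfloor ny\rfloor}(\bar z)}{\eps\sigma}
\]
satisfy $\partial_s\varrho_k\asymp1$. We may assume that for each $s$ they converge weakly$^*$ in $y$ to $\varrho(y,s)$. Then $\partial_s\varrho\asymp1$, and $\varrho$ is linear in $s$ in case (iii). Since $U_k(\tilde v_k)\to u$ in $L^1$, approximation of $u$ by simple functions shows that $\varrho_k(y,U_k(\tilde v_k))\to\varrho(y,u)$ weakly.

Let $J_k$ be the vector field whose components are the currents in the coordinate directions, multiplied by $n/(\eps\sigma)$. By \eqref{cur}, $J_k=U_k'(\tilde v_k)\,\Xi_k+o(1)$ in $L^1$, where each component of $\Xi_k$ has square $O(n^2e_{xy}/\eps^2)$. So $\Xi_k$ has a weak limit $\Xi$ in $L^2$, while $U_k'(\tilde v_k)\to U'(v)$ in $L^2$. We obtain
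\begin{align}
 \partial_t\varrho(y,u)+\dive J=0,\qquad J:=U'(v)\,\Xi.\label{cont}
\end{align}

For a cylinder $Q_r=[t_0-r^2,t_0]\times(y_0+[-r,r]^d)$ in $O$, let $\cD_\infty(Q_r)$ be the upper limit of $\cE^{-1}\int D_\Lambda(q_t)\,dt$, over the corresponding microscopic box $\Lambda$ and time interval. By \eqref{grad}, \eqref{cost} and weak lower semicontinuity,
\begin{align}
 \int_{Q_r}\bigl(|\nabla v|^2+|\Xi|^2\bigr)\lesssim\cD_\infty(Q_r),\qquad\int_O\bigl(|\nabla v|^2+|\Xi|^2\bigr)\lesssim1.\label{low}
\end{align}
Since $D^\Lambda_{xy}\le D^{B_n}_{xy}$, the set function $\cD_\infty$ is dominated by a measure of mass at most one.

\subsection{Ellipticity}

We first pass to the limit in Lemma~\ref{bal}. Let $Q_{3r}\subset O$ and $\delta\in(0,1)$. Let $v_0\in\RR$ and $g\in\RR^d$ satisfy $U'(v_0)>0$ and $a|g|r\le U'(v_0)$. Choose the reference profile whose value $z'$ at the center satisfies $\theta(z')=\theta(\bar z)+\eps v_0$, with slope $p=2\eps g/(n\sqrt{\chi(z')})$. In the variable $v$ it equals $v_0+g\cdot(y-y_0)$, up to an error $O(r^2a_k|g|^2/U'(v_0))$. Put
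\begin{align*}
 w&:=|v-v_0-g\cdot(y-y_0)|+r^2a|g|^2/U'(v_0),\\
 \cX&:=r^{-4}\int_{t_0-4r^2}^{t_0}\langle w^{\mathsf q}\rangle^{2/\mathsf q}\,\Bigl(1+\frac{a^2\langle w^2\rangle}{U'(v_0)^2}\Bigr)^\gamma dt,
\end{align*}
where $\langle\cdot\rangle$ is the average over $|y-y_0|\le2r$.

Apply Lemma~\ref{bal} with $m=\lfloor rn\rfloor$ and the profile of Lemma~\ref{prof}. Integrate against a cutoff in time that rises linearly from $0$ at $t_0-4r^2$ to $1$ at $t_0-r^2$, and divide by $\cE$. The terms with $I$ and $|p|^2$ vanish in the limit. So does the term with $\hat H$, because $\Gamma\lesssim\log R$ and $(\log R)^3/L^2\to0$. For the term with $\cJ$ use H\"older's inequality in $y$, then \eqref{conv} and \eqref{mass}. We get
\begin{align}
 c\,\cD_\infty(Q_r)\le-\frac4{U'(v_0)}\int_{Q_{2r}}W\,g\cdot J+C\delta\,\cD_\infty(Q_{3r})+C\delta^{-1}r^{d+2}\,\cX.\label{lim}
\end{align}
Here $W$ is a fixed function rescaled to $Q_{2r}$, with $0\le W\le1$ and $W=1$ on $Q_r$.

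\begin{Lemma}[The current follows the gradient]
\label{ell}
Almost everywhere in $O$,
\begin{align}
 |J|^2+|\nabla u|^2\le-C\,J\cdot\nabla u.\label{ellip}
\end{align}
\end{Lemma}

\begin{proof}
Both $J$ and $\nabla u=U'(v)\nabla v$ vanish where $U'(v)=0$. So let $(t_0,y_0)$ be an interior point with $U'(v)>0$. Discarding a null set, assume that $\cD_\infty(Q_r)=O(r^{d+2})$ there, and that it is a Lebesgue point, for parabolic cylinders, of $u,J$ in $L^1$ and of $v,\nabla v,\Xi$ in $L^2$. Put $g:=\nabla v(t_0,y_0)$. We will find $v_0=v_0(r)\to v(t_0,y_0)$ for which $\cX\to0$ as $r\to0$. Constants in this step may depend on the point.

Let $N(t)$ be the average of $\varrho(y,u(t,y))$ against a smooth bump of fixed shape and of radius proportional to $r$. By \eqref{cont}, in which we may subtract $J(t_0,y_0)$ from $J$, the oscillation of $N$ on $[t_0-4r^2,t_0]$ is $o(r)$. It follows that $a^2\langle v^2\rangle$ is bounded on this interval, uniformly in small $r$. This is clear in cases (i) and (ii). In case (iii), $u$ is bounded below and $a^2v^2\lesssim1+|u|$; so $a^2\langle v^2\rangle=O(1+|N(t)|)$, for a bump that is constant on $|y-y_0|\le2r$.

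Put $c(t):=\langle v(t)\rangle$ and $e(t):=\langle|v-c(t)-g\cdot(y-y_0)|^{\mathsf q}\rangle^{1/\mathsf q}$. By the Sobolev--Poincar\'e inequality, the time average of $e^2$ is $o(r^2)$. So there is a time $t_r$ with $e(t_r)=o(r)$ and $v_0:=c(t_r)\to v(t_0,y_0)$. Now take a bump supported in $|y-y_0|\le2r$, and let $N_r(c)$ be the corresponding average of $\varrho(y,U(c+g\cdot(y-y_0)))$. Since $U'(v)\le2+2a|v|$, we have $N(t)=N_r(c(t))+O(e(t))$. The function $N_r$ is nondecreasing, and its derivative is bounded below in a fixed neighborhood of $v(t_0,y_0)$. If $a=0$ this lower bound holds everywhere, and if $a>0$ then $c(t)$ is bounded. In either case
\[
 |c(t)-v_0|=O(e(t))+o(r).
\]
Hence the time average of $\langle w^{\mathsf q}\rangle^{2/\mathsf q}$ is $o(r^2)$, and $\cX\to0$.

Insert \eqref{low} in \eqref{lim} and divide by $r^{d+2}$. Let $r\to0$ and then $\delta\to0$. We find $|\nabla v|^2+|\Xi|^2\le-C\,\Xi\cdot\nabla v$ at $(t_0,y_0)$, with $C$ independent of the point. Multiply by $U'(v)^2$.
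\end{proof}

\subsection{H\"older continuity}

From here on, cylinders have $(t_0,y_0)=(0,0)$. The next lemma follows De Giorgi and Moser. We include the proof because $\varrho$ is only measurable in $y$, and because $\nabla u$ is not yet known to be in $L^2$.

\begin{Lemma}
\label{hold}
There is $\alpha_0\in(0,1)$, depending only on $d,K,r_0,\kappa$, such that $|u|\le C$ on $Q_{1/6}$ and $\osc_{Q_r}u\le Cr^{\alpha_0}$ for $r\le1/6$.
\end{Lemma}

\begin{proof}
\emph{Chain rule.} Let $f$ be nondecreasing, Lipschitz, and constant near $\pm\infty$. Let $F(y,s)$ be a primitive in $s$ of $f(s)\partial_s\varrho(y,s)$. For a Lipschitz cutoff $\psi(y)\ge0$ with compact support we claim that, in distributions,
\begin{align}
 \frac d{dt}\int\psi\,F(y,u)\,dy=\int J\cdot\nabla\bigl(\psi f(u)\bigr)\,dy.\label{chain}
\end{align}
In cases (i) and (ii), $\nabla u$ and $J$ are in $L^2$, and we use the argument of Alt and Luckhaus \cite{ALu}. The increment of $F(y,u)$ between two times lies between the increment of $\varrho(y,u)$ multiplied by $f(u)$ at the first time and the same increment multiplied by $f(u)$ at the second. Insert \eqref{cont} in these bounds and let the time step tend to zero. In case (iii), $|J|^2+|\nabla u|^2\le(1+au)\,G$ with $G\in L^1$. By Cauchy--Schwarz this inequality survives mollification of $J$, $u$ and $G$. Mollify \eqref{cont} in space and time, and test it with $\psi f$ of the mollified $u$. The product $f'(u)J\cdot\nabla u$ of the mollified functions is bounded by a multiple of the mollified $G$, so it is uniformly integrable. Remove the mollification in space, use the linearity of $\varrho$, and then remove the mollification in time. This proves \eqref{chain}.

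\emph{Integrability.} Let $Y:=1+|u|$. We show that
\begin{align}
 \sup_t\int Y^s\,dy+\iint Y^{s-2}|\nabla u|^2\le C\label{int}
\end{align}
for increasing values of $s\in[1,2]$, on shrinking cylinders. For $s=1$, the second term is bounded by \eqref{low}, and the first by \eqref{chain} and \eqref{ellip} with $f(u)=\max(-1,\min(u,1))$. If \eqref{int} holds for $s$, the embedding $L^\infty_tL^2_y\cap L^2_tH^1_y\subset L^{2+4/d}$ bounds $\iint Y^{s(1+2/d)}$. By Cauchy--Schwarz, $\iint|\nabla u|\,Y^{s'-1}\le C$ for $s'=\min(2,s+s/d)$. Apply \eqref{chain} and \eqref{ellip} to truncations of $f(u)=\mathrm{sign}(u)(Y^{s'-1}-1)$, with a cutoff in time. This gives \eqref{int} for $s'$. After finitely many steps we have $s=2$ on $Q_{1/3}$. There \eqref{chain} holds for all nondecreasing Lipschitz $f$.

\emph{Boundedness.} For $f=\pm(u-l)^\pm$ we can take $F\asymp f(u)^2$. Then \eqref{chain} and \eqref{ellip} give
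\[
 \sup_t\int\psi^2f(u)^2+\iint|\nabla(\psi f(u))|^2\lesssim\iint\bigl(|\nabla\psi|^2+|\partial_t\psi^2|\bigr)f(u)^2
\]
for cutoffs $\psi(t,y)$ that vanish on the parabolic boundary. Take the levels $l\pm M(1-2^{-j})$, and cylinders decreasing from $Q_r$ to $Q_{r/2}$. By the same embedding, the mean squares $y_j$ of the truncations satisfy $y_{j+1}\le C^{j+1}M^{-4/(d+2)}y_j^{1+2/(d+2)}$. They tend to zero if $M^2\ge Cy_0$. Thus
\begin{align}
 \sup_{Q_{r/2}}\,\bigl((u-l)^\pm\bigr)^2\lesssim\frac1{|Q_r|}\int_{Q_r}\bigl((u-l)^\pm\bigr)^2,\qquad r\le1/3.\label{dg}
\end{align}
In particular $|u|\le C$ on $Q_{1/6}$.

\emph{Oscillation.} The relations \eqref{cont}, \eqref{ellip} and $\partial_s\varrho\asymp1$ are preserved by parabolic scaling and by affine changes of $u$. So assume that $0\le u\le1$ on $Q_1$, and that $u\ge1/2$ on at least half of $[-1,-\frac12]\times[-\frac12,\frac12]^d$. For small $\delta>0$ put
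\[
 f(u):=-\Bigl(\frac1{u+\delta}-\frac1{1/2+\delta}\Bigr)^+,\qquad V:=\log_+\frac{1/2+\delta}{u+\delta},\qquad\psi(y):=(1-|y|)^+.
\]
Take $F$ vanishing at $1/2$, so that $c(V-1)^+\le F\le CV$. For $N(t):=\int\psi^2F$, \eqref{chain} and \eqref{ellip} give $N'\le C-c\int\psi^2|\nabla V|^2$. On a set $T\subset[-1,-\frac12]$ of measure at least $1/6$, the function $V$ vanishes on at least a quarter of $[-\frac12,\frac12]^d$. At these times the Poincar\'e inequality with weight $\psi^2$, see \cite{Mo}, gives $\int\psi^2|\nabla V|^2\gtrsim N^2$. So $N'\le C-cN^2\one_T$, which forces $N\le C$ on $[-\frac12,0]$, uniformly in $\delta$. Hence $\{u<\delta\}\cap Q_{1/2}$ has measure $O(1/\log(1/\delta))$. For a small constant $\delta$, \eqref{dg} with $l=\delta$ gives $u\ge\delta/2$ on $Q_{1/4}$. The oscillation has dropped by a fixed factor, and iteration proves the lemma.
\end{proof}

\subsection{Conclusion}

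\begin{proof}[Proof of Proposition \ref{decay}]
Take $\cE=\cD(n)+L^{2d+5}$, and let $r\le1/18$. Use \eqref{lim} with $g=0$ and $U(v_0)=(1-r^{\alpha_0})\,u(0,0)$. By concavity, $U'(v_0)^2\ge4r^{\alpha_0}$. By \eqref{h1} and Lemma~\ref{hold}, on $Q_{2r}$ we have
\[
 w^2\lesssim\frac{(u-U(v_0))^2}{U'(v_0)^2}\lesssim r^{\alpha_0}.
\]
So $\cX\lesssim r^{\alpha_0-2}$, and
\[
 \cD_\infty(Q_r)\le C\delta\,\cD_\infty(Q_{3r})+C\delta^{-1}r^{d+\alpha_0}.
\]
Choose $\delta$ with $C\delta\,3^{d+\alpha_0}\le1/2$ and iterate, using $\cD_\infty\le1$. We get $\cD_\infty(Q_r)\le C_*r^{d+\alpha_0}$, where $C_*$ does not depend on the sequence. Put $\alpha_1:=\alpha_0/2$, and fix $\vartheta\le1/32$ with $C_*\vartheta^{\alpha_1}<1$. If no $R_0$ existed, a sequence of counterexamples would have $\cD_\infty(Q_\vartheta)\ge\vartheta^{d+\alpha_1}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{diss}]
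Let $R$ be the largest power of two with $R^2\le t$, and shift $t$ to $0$. We may assume that $R$ is large. Starting from \eqref{top} and iterating Proposition~\ref{decay}, we get for every typical $A$ and every scale $n$
\begin{align}
 \cD(n)\lesssim n^d(n/R)^{\alpha_1}+L^{2d+5}.\label{all}
\end{align}
For $n\le R^{\alpha_1/(d+\alpha_1)}$ the right side is $O(L^{2d+5})$. Now average over $A$ and use the convexity of $D_{B_n}$. The outcomes that are not typical contribute at most $Cn^{d+2}e^{-S/2}\lesssim1$. The bound is uniform in the cube in which the process is closed, so it holds in infinite volume. Any $\beta<\alpha_1/(2d+2\alpha_1)$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $R_t$ be the largest power of two with $R_t^2\le t$, and fix a small negative power of two $\omega$. We may close the process in a cube so large that the error is negligible. We first show that
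\begin{align}
 Z[B_{\omega R_t}](\eta_t)\to z_*\quad\text{in probability.}\label{macro}
\end{align}
Let $M$ be a large power of two and $R=n=MR_t$. Start the process from $\eta$ at time $-R^2$, and add the variable in \eqref{macro}, now taken at time $t-R^2$, to the records. Take any sequence $t\to\infty$ and typical outcomes, with $\cE=Cn^d$ and $\bar z=1/2$. We are in case (ii). Let $u_*:=(z_*-\bar z)/(\eps\sigma)$. By \eqref{dens}, the initial value of $\varrho(y,u)$ in \eqref{cont} is $\varrho(y,u_*)$. So \eqref{cont}, \eqref{ellip} and \eqref{chain} remain true if we put $u=u_*$ and $J=0$ before time $-1$. Apply \eqref{chain} with $f(u)=u-u_*$, $F\asymp f^2$, and the cutoff $\psi^2$, where $\psi:=(e^{-M|y|}-e^{-M/4})^+$. The function $N:=\int\psi^2F$ starts from zero and satisfies $N'\lesssim M^2(N+e^{-M/2})$. Hence $N\lesssim e^{-M/2}$ up to time $-1+5M^{-2}$, which includes the time of the added record. By \eqref{h3}, \eqref{h1} and \eqref{time}, the recorded value $Z$ satisfies
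\[
 \limsup h^2(Z,z_*)\lesssim\bigl((M/\omega)^de^{-M/2}\bigr)^{1/2}.
\]
Since $M$ is arbitrary, \eqref{macro} follows.

Now take $R=R_t$, with final time $t$, and add $Z[B_{n/2}](\eta_t)$ and $Z[B_{n/4}](\eta_t)$ to the records, for all scales $n$. By \eqref{sup} and \eqref{all}, on typical outcomes these two values are at $h$-distance
\[
 O\bigl((n/R)^{\alpha_1/2}+n^{-d/2}L^{d+3}\bigr).
\]
Let $m$ be the largest power of two with $m\le t^\alpha$. Summing over scales, the $h$-distance between $Z[B_m](\eta_t)$ and $Z[B_{\omega R}](\eta_t)$ is at most $C\omega^{\alpha_1/2}+o(1)$, with probability tending to one. As $\omega$ is arbitrary, \eqref{macro} gives $Z[B_m](\eta_t)\to z_*$ in probability. Under $\nu^z$ we have $Z[B_m]\to z$ in probability, uniformly in $z$. So the measures $\pi_t$ in \eqref{main} converge to the point mass at $z_*$, and the theorem follows.
\end{proof}

\end{document}
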